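# The weak-disorder eigenvalue profile of Toeplitz matrices with a Fisher–Hartwig symbol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toeplitz matrices with a Fisher–Hartwig symbol describe directed hopping with power-law tails. Movassagh and Kadanoff added a random diagonal of strength $\sigma$, and observed a bulk of eigenvalues that stays on a curve together with "runaways" that leave it. We determine the eigenvalue distribution when the matrix size tends to infinity and then $\sigma\to0$. The disorder is independent, real and Gaussian. The symbol has a single Fisher–Hartwig zero, traces an otherwise regular Jordan curve, and satisfies a non-integrality condition; their example is included. The eigenvalues fill a two-dimensional band, of which second order perturbation theory gives only the center line. Away from the singular point and from horizontal tangents, the width is an explicit multiple of $\sigma^2/\log(1/\sigma)$, and the density across the band is $(t\coth t-1)/\sinh^2t$ for every such symbol. Consequently no curve of bounded length retains a positive fraction of the spectrum in this limit.

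**Contents.** I. Toeplitz Matrices with Diagonal Disorder. II. The Clean Matrix, $\sigma=0$. III. The Disordered Matrix, $\sigma>0$. IV. The Eigenvalue Density. V. Summary and Open Problems.

## I. Toeplitz Matrices with Diagonal Disorder

### A. Background

Transport with a preferred direction is modeled by non-Hermitian matrices, and translation invariance makes them Toeplitz. Fisher–Hartwig symbols, familiar from the two-dimensional Ising model [1], give entries that decay as a power of the distance from the diagonal. For many such symbols the eigenvalues gather on the image of the symbol [2, 3].

Does the spectrum remain a curve when a random potential is added? For the nearest-neighbor ring of Hatano and Nelson [4] with a real potential it does, by a theorem of Goldsheid and Khoruzhenko [5]. Under dense noise that vanishes polynomially with the size, the eigenvalues of a large class of Toeplitz matrices also follow a curve [6, 7, 8]. The strong effect of hopping tails on clean non-Hermitian spectra is studied in [9].

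Movassagh and Kadanoff [10] studied Fisher–Hartwig symbols with diagonal disorder. In their simulations most eigenvalues follow second order perturbation theory. Others collide on the real axis, or detach from the curve and move inward. They call these runaways of types I and II.

We show that for large matrices with weak disorder, leaving the curve is the rule, and we find the law of the displacement. We know of no earlier result or prediction for its size or its distribution.

### B. Fisher–Hartwig symbols

Let $T_n(a)=(\hat a_{j-k})_{j,k=1}^n$, where $\hat a_k=\frac1{2\pi}\int_0^{2\pi}a(\theta)e^{-ik\theta}d\theta$ and
$$a(\theta)=e^{f(\theta)}\left(2\sin\tfrac\theta2\right)^{2\alpha}e^{i\beta(\theta-\pi)},\qquad 0\le\theta\le2\pi .$$
Here $\alpha>0$, $\beta\in\mathbb R$, and $f$ is complex-valued, periodic and real-analytic. We assume throughout:

**(H)** The function $a$ is injective on $[0,2\pi)$, and $a'\ne0$ on $(0,2\pi)$. If the curve runs counterclockwise, then $\alpha-\beta\notin\mathbb Z$. If it runs clockwise, then $\alpha+\beta\notin\mathbb Z$.

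For $f=0$ this holds whenever $0<|\beta|<1$ and $\alpha-|\beta|\notin\mathbb Z$. The example of [10] has $f=0$, $\alpha=1/3$, $\beta=-1/2$.

We study
$$H=T_n(a)+\sigma\operatorname{diag}(v_1,\dots,v_n),$$
where the $v_j$ are independent real standard Gaussians. Let $\mu_{n,\sigma}$ be the normalized eigenvalue counting measure. Let $\mu_\sigma$ be any weak limit point of $\mathbb E\mu_{n,\sigma}$ as $n\to\infty$. Limit points exist because second moments are bounded. Along the same subsequence $\mu_{n,\sigma}\to\mu_\sigma$ in probability (Section IV D).

### C. Outline and main results

Put
$$s=2\alpha+1,\qquad L=\log\frac1\sigma,\qquad h_0=2sL,\qquad \omega=\frac{\sigma^2}{h_0}.$$
For a momentum $p\in(0,2\pi)$ put
$$c=\frac1{ia'(p)},\qquad \nu=(\operatorname{Re}c)^2,\qquad m=\mathrm{P.V.}\!\int_0^{2\pi}\frac{d\theta}{2\pi}\,\frac1{a(p)-a(\theta)} .$$
We magnify the plane by the coordinate
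$$u=u_p(z)=\frac{c}{\omega}\left(z-a(p)-\sigma^2m\right).\tag{1}$$
Its real part runs across the curve and its imaginary part runs along it. Finally, let
$$\rho(t)=\frac{t\coth t-1}{\sinh^2t}=\frac12(t\coth t)'' ,$$
which is a probability density on $\mathbb R$.

**Theorem 1.** *Assume (H) and real standard Gaussian disorder. For every continuous, compactly supported $F$ on $\mathbb C$,*
$$\lim_{\sigma\to0}\frac1\omega\int F(u_p(z))\,d\mu_\sigma(z)=\frac1{2\pi}\iint F(\nu t+iy)\,\rho(t)\,dt\,dy ,$$
*uniformly for $p$ in compact subsets of $(0,2\pi)$.*

**Corollary.** *Under the same assumptions, the following hold as $\sigma\to0$.*

1. *For a compact interval $\mathcal P\subset(0,2\pi)$ and $t>0$, the $\mu_\sigma$-mass of the band*
$$\{a(p)+\sigma^2m(p)+i\omega x\,a'(p):\ p\in\mathcal P,\ x\in\mathbb R,\ |x|\le t\nu(p)\}$$
*tends to $\frac{|\mathcal P|}{2\pi}\left(\coth t-t/\sinh^2t\right)$.*
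2. *For every fixed $\ell_0$, the supremum of $\mu_\sigma(\mathcal C)$ over all curves $\mathcal C$ of length at most $\ell_0$ tends to zero.*

Both follow from an expansion of the determinant.

**Theorem 2.** *Under the same assumptions, let $z$ and $u$ be related by (1), and let $x=\operatorname{Re}u$. Put*
$$\Phi_0=\int_0^{2\pi}\!\log|a(\theta)-a(p)|\frac{d\theta}{2\pi},\qquad
\Phi(z)=\Phi_0+\operatorname{Re}\Big[m\,(z-a(p))-\frac{\sigma^2}2\Big(m^2+\frac{c^2}4\Big)\Big].$$
*Then, as $\sigma\to0$, locally uniformly in $p\in(0,2\pi)$ and $u\in\mathbb C$,*
$$\limsup_{n\to\infty}\Big|\frac1n\mathbb E\log|\det(H-z)|-\Phi(z)-\frac\omega2\,x\coth\frac x\nu\Big|=o(\omega).\tag{2}$$
*Here $x\coth(x/\nu)$ is defined by continuity at $x=0$, and equals $|x|$ when $\nu=0$.*

The table summarizes the band.

| Feature | Value | Origin |
|---|---|---|
| Center line | $a(p)+\sigma^2m(p)$ | Second order perturbation theory |
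| Width | $\dfrac{(\operatorname{Im}a')^2}{(4\alpha+2)\lvert a'\rvert^3}\,\dfrac{\sigma^2}{\log(1/\sigma)}$ | Cost of a long hop |
| Profile | $\rho(t)$ | Reflected Brownian motion |

**Remark 1.** Up to normalization, $m$ is the integral form of the second order sum in [10, Proposition 1]. The non-integrality condition cannot simply be dropped: for $f=0$ and $\alpha=\beta$, the matrix $H$ is triangular and has real spectrum.

The mechanism is as follows. Near the energy $a(p)$ waves travel in one direction, and the logarithm of their amplitude performs a random walk. The power-law tail lets a wave hop back over a distance $d$ at logarithmic cost $s\log d$. The determinant is therefore dominated by cycles on intervals where the walk gains more than this cost. These intervals have length $\sigma^{-2+o(1)}$, so the cost is about $h_0$.

This is the domain argument of Imry and Ma [11]. The resulting optimization problem is the ground state problem of the random field Ising chain. Its solution through extrema and reflected walks is known [12, 13], and its value is the upward truncated variation of [14].

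The new difficulty is that the terms of a determinant are complex and may cancel. Sections II and III B reduce the matrix by Schur complements, in the spirit of [7]. Section III C constructs a small change of the potential for which cancellation is impossible. Section IV uses convexity to return to the original disorder.

Transposition replaces $a(\theta)$ by $a(2\pi-\theta)$ and preserves all the statements. We therefore assume that the curve runs counterclockwise. Throughout, $\|\cdot\|$ is the maximal absolute row sum of a matrix. The lower shift, of any size, is $S$, so that $S_{j,j-1}=1$.

## II. The Clean Matrix, $\sigma=0$

### A. The resolvent on the curve

Let $q=e^{-ip}$, and define $r$ by
$$\frac1{a(\theta)-a(p)}=\frac c{1-qe^{i\theta}}+r(\theta).\tag{3}$$
The poles at $\theta=p$ cancel. The definition also makes sense for nearby complex $p$. Write $r_k$ for the Fourier coefficients of $r$, and $R$ for its Toeplitz matrix. For real $p$, taking principal values in (3) gives
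$$r_0=-m-c/2 .\tag{4}$$

**Lemma 1.** *Let $\nabla$ be the difference operator in $k$. Locally uniformly in $p$, including nearby complex values,*
$$|\nabla^ir_k|\le C(1+|k|)^{-s-i}\quad(i=0,1,2),\qquad r_k=\kappa(k)+O\big(|k|^{-s-\min(1,2\alpha)}\big).$$
*Here $\kappa(t)=\kappa_\pm|t|^{-s}$ for $\pm t>0$, and $\kappa_-\ne0$.*

*Proof.* The function $r$ is smooth away from $\theta=0$. The geometric series shows that
$$r+\sum_{1\le j<J}a^j/a(p)^{j+1}$$
has any prescribed number of derivatives on the circle when $J$ is large. Each $a^j$ has the same form as $a$, with parameters $jf,j\alpha,j\beta$.

For $f=0$ and large $\pm k>0$, the beta integral and the reflection formula give
$$\hat a_k=-\frac{\Gamma(2\alpha+1)\sin\pi(\alpha\pm\beta)}{\pi}\,\frac{\Gamma(|k|-\alpha\mp\beta)}{\Gamma(|k|+1+\alpha\mp\beta)} .$$
The ratio of Gamma functions has an asymptotic expansion in the powers $|k|^{-s-i}$, $i\ge0$. Multiplication by $e^{f}$ convolves these coefficients with an exponentially decaying sequence. Applying this to each $a^j$ gives the estimates, with
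$$\kappa_\pm=\frac{e^{f(0)}\Gamma(s)\sin\pi(\alpha\pm\beta)}{\pi a(p)^2}.$$
By (H), $\kappa_-\neq0$. ∎

### B. Removing the ends of the chain

For a potential $w$, with $W=\operatorname{diag}(w)$, define
$$\mathcal H(w)=(1+WR)(1-qS)+cW .$$

We use the classical finite section theorem [15]. Suppose $b$ has an absolutely convergent Fourier series, no zeros, and winding number zero. Then $\|T_n(b)^{-1}\|$ is bounded for large $n$, and $n^{-1}\log|\det T_n(b)|\to\frac1{2\pi}\int\log|b|$.

**Lemma 2.** *Given $\varepsilon_0>0$, there are $z'$, $\varepsilon_1>0$ and $k_0$ such that the following holds for large $n$. Choose an interval of central sites at distance at least $k_0$ from both ends. Add to $T_n(a)$ the diagonal entries $w_j-a(p)$ on the central sites, and $-z'+d_j$ on the others, where $|d_j|\le\varepsilon_1$.*

*The determinant of the resulting matrix is $\mathfrak C\,\mathcal D(w)$, where $\mathfrak C$ does not depend on $w$ and $|n^{-1}\log|\mathfrak C|-\Phi_0|\le\varepsilon_0$. The polynomial $\mathcal D$ is nonzero and affine in each $w_j$. For $\|w\|_\infty\le1$,*
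$$\mathcal D(w)=\det(\mathcal H(w)+\mathcal E),\qquad\|\mathcal E\|\le\varepsilon_0 .$$

*Proof.* Take $p'=p-i\varepsilon'$ with $\varepsilon'>0$ small, and $z'=a(p')$. This point lies outside the curve, so the finite section theorem applies to $b=a-z'$.

Let $T'=T_n(b)+\operatorname{diag}(d)$, with $d=0$ on the central sites, and let $\mathfrak C=\det T'$. If $\Pi$ is restriction to the central sites, then
$$\mathcal D(w)=\det\big(1+(W+z'-a(p))\,\Pi T'^{-1}\Pi^{\mathsf T}\big).$$
This equals $1$ when $W=a(p)-z'$. We have
$$\|(1-T_n(b)T_n(1/b))\Pi^{\mathsf T}\|\le\sum_k|\hat b_k|\sum_{|k|\ge k_0}\big|\widehat{(1/b)}_k\big| .$$
So for large $k_0$ and small $\varepsilon_1$, the matrix $\Pi T'^{-1}\Pi^{\mathsf T}$ is as close as we wish to the Toeplitz matrix of $1/b$. Since $|q(p')|<1$, formula (3) shows that the latter is $c(p')(1-q(p')S)^{-1}+R(p')$.

Multiply on the right, inside the determinant, by $1-q(p')S$, which has determinant one. By Lemma 1 and dominated convergence, $\|R(p')-R\|\to0$ uniformly in the size as $\varepsilon'\to0$. Also $\frac1{2\pi}\int\log|b|\to\Phi_0$. Choose $\varepsilon'$ first, and then $k_0$ and $\varepsilon_1$. ∎

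## III. The Disordered Matrix, $\sigma>0$

### A. Typical potentials

**Lemma 3.** *Let $P\not\equiv0$ be affine in each of $k$ independent random variables. Suppose each variable has a finite mean and a bounded density on a line or in the plane.*

1. *Replacing the law of one variable by another such law changes $\mathbb E\log|P|$ by at most a constant that depends only on the two laws.*
2. *If the variables have a common law, then $\operatorname{Var}\log|P|\le Ck$ and $\mathbb E\log|P|\ge\log|P_{\rm top}|-Ck$. Here $P_{\rm top}$ is the coefficient of the product of all the variables, and $C$ depends only on the law.*

*Proof.* For one such variable $X$,
$$\mathbb E\big(\log|b_0+b_1X|-\log(|b_0|+|b_1|)\big)^2\le C$$
uniformly in $(b_0,b_1)\neq0$, because $\log^2$ is locally integrable. Apply this conditionally, one variable at a time. For the variance, use the Efron–Stein inequality. ∎

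Until Section IV C we give the disorder a complex part:
$$v_j=v_j^0+\lambda\zeta_j,\qquad w_j=\sigma v_j-(z-a(p)).$$
Here $\lambda>0$ is fixed, and $v_j^0,\operatorname{Re}\zeta_j,\operatorname{Im}\zeta_j$ are independent real standard Gaussians. Thus $\mathbb Ev_j^2=1$, and $\operatorname{Re}(cv_j)$ has variance $\nu_\lambda=\nu+\lambda^2|c|^2>0$. The pair $(p,u)$ stays in a compact set, so $z-a(p)=O(\sigma^2)$.

Fix a small $\epsilon>0$ and introduce the scales
$$\ell=\lceil\sigma^{2\epsilon-2}\rceil,\quad\delta=\sigma\sqrt\ell\sim\sigma^\epsilon,\quad\ell_1=\lceil\delta^{-2}\rceil,\quad A=\delta^{-2s-3},\quad e^h=\ell^s\delta^{2s+6}.$$
Then $h/h_0=1-O(\epsilon)$. We take $\epsilon$ so small that
$$A\,\sigma^{\min(\alpha,1/4)}\le\delta^3 .\tag{5}$$
From now on $\sigma$ is sufficiently small. We write $X\preceq Y$, or $X=\tilde O(Y)$, if $|X|\le\sigma^{-o(1)}Y$ uniformly in the size, the indices and the potential.

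Divide the sites into *cells* of $\ell$ consecutive sites, and the cells into *blocks* of $\lfloor L^4/3\rfloor\ell_1$ consecutive cells. In this section $n=N\ell$ counts the central sites of Lemma 2, and they form a whole number of blocks. Cells are numbered $I=1,\dots,N$.

For a vector on a cell, $\|\cdot\|_*$ is the largest modulus of its sum over a subinterval. On the cell $I$ define
$$g_j=\prod_{i\in I,\ i\le j}(1+cw_i)^{-1},\qquad \xi_I(j)=\frac{w_jq^{-j}}{g_{j-1}},\qquad\eta_I(j)=w_jq^jg_j ,$$
with $g_{j-1}=1$ at the first site of $I$. Also define
$$\Delta_I=-c\sum_{j\in I}w_j-cm\delta^2=-c\sigma\sum_{j\in I}v_j+\ell\omega u .\tag{6}$$

A block is *good* if the following conditions hold.

- **(G1)** In each cell, $|w_j|\le\sigma L$, $\ \|w\|_*\le\delta L$, and $\big|\sum_{j,j+d\in I}w_jw_{j+d}-\delta^2\mathbf 1_{d=0}\big|\le\sigma^{1/2}$ for $0\le d<\ell$.
- **(G2)** In each cell, $\|\xi_I\|_*\le1$ and $\|\eta_I\|_*\le1$.
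- **(G3)** The sum of $\operatorname{Re}\Delta_I$ over any run of at most $\ell_1$ consecutive cells has modulus at most $L^{2/3}$. Some run in the block has sum above $h$, and some run has sum below $-h$.

A potential is good if all its blocks are. Condition (G1) implies $g_j=1+\tilde O(\delta)$.

**Lemma 4.** *A block fails to be good with probability at most $\sigma^{100}$.*

*Proof.* The linear bounds in (G1) and (G3) follow from Gaussian tails and a union bound. The quadratic sums in (G1) have mean $\delta^2\mathbf 1_{d=0}+O(\sigma^2)$ and standard deviation $O(\sigma)$. The equivalence of moments of Gaussian quadratic polynomials therefore suffices for them.

Given (G1), the partial sums in (G2) differ by $\tilde O(\delta^2)$ from the martingales $\sigma\sum v_j(q^jg_{j-1})^{\pm1}$. Stop these when $|g|$ leaves $[1/2,2]$. Their increments are conditionally Gaussian, with total variance $O(\delta^2)$. So they exceed $1/4$ in modulus with probability at most $Ce^{-1/(C\delta^2)}$.

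Finally, a block contains of order $L^2$ disjoint runs of $\lceil L^2\rceil\ell_1$ cells. Each run has sum above $h$ with probability bounded below, and likewise for sums below $-h$. ∎

### B. Perturbative regime: single cells

Inside a cell perturbation theory converges, and we use it to replace each cell by one site.

Say that a matrix *reduces to $M$ with weight $\mathfrak w$* if it equals $P(1\oplus M)Q$, where $\log|\det PQ|=\mathfrak w$ and $\|P^{-1}\|,\|Q^{-1}\|\le C_\sigma$. The constant $C_\sigma$ must not depend on $n$ or $w$. Put
$$\Phi_1(w)=\operatorname{Re}\Big[(c+r_0)\sum_jw_j-\tfrac12(c+r_0)^2n\sigma^2\Big].$$

**Proposition 1.** *Suppose that $w$ satisfies (G1) with the bounds doubled, and that $A_I:=1+\|\xi_I\|_*+\|\eta_I\|_*\preceq A$. Then $\mathcal H(w)$ reduces, with weight $\Phi_1(w)+\tilde O(N\delta^3)$, to the $N\times N$ matrix*
$$M=1-S\big(\operatorname{diag}(e^{\Delta_I})+X+E\big).$$
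*To describe $X$ and $E$, let $\hat\xi_I,\hat\eta_I$ be the sums of the entries of $\xi_I,\eta_I$. For $|I-J|\ge2$ put*
$$X_{IJ}=c\,\hat\xi_I\hat\eta_J\,r_{\ell(I-J)},\qquad\Lambda_{IJ}=A_IA_J(\ell|I-J|)^{-s},$$
*and let both be zero otherwise. Then*
$$|E_{IJ}|\preceq\delta^3e^{-2|I-J|}+\frac{\Lambda_{IJ}}{1+|I-J|}+\delta\sum_{K,K'}e^{-2|I-K|}\Lambda_{KK'}e^{-2|K'-J|}+\Upsilon_{IJ},\tag{7}$$
*where $\Upsilon$ has nonnegative entries and $\|\Upsilon\|\le\ell^{-s}$.*

*Proof.* **Factorization.** Write $S=S_0+S_1$, where $S_1$ contains the bonds between different cells. The matrix $G=(1-qS_0+cW)^{-1}$ has entries $G_{jk}=q^{j-k}g_j/g_{k-1}$ when $k\le j$ lie in the same cell. Its other entries vanish. Put
$$U=W-cWGW,\qquad Y=cWR(1+WR)^{-1}W .$$
Then $\|U\|,\|U^{\mathsf T}\|\preceq\delta^2$. Direct multiplication gives
$$\mathcal G:=(G^{-1}-Y)^{-1}=G+cGWR(1+UR)^{-1}WG,$$
$$\mathcal H=(1+WR)(1-qS_1\mathcal G)\,\mathcal G^{-1}.$$

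The middle factor differs from the identity only in the rows belonging to first sites of cells. It therefore reduces, with weight zero, to its compression to these sites. After a diagonal unitary conjugation, that compression is
$$M=1-S\operatorname{diag}(g_{\max I})(1+\mathcal X),\qquad\mathcal X_{IJ}=c\,\xi_I^{\mathsf T}R(1+UR)^{-1}\eta_J .$$

**The weight.** The determinants of the two outer factors multiply to $\det(1+UR)\prod_j(1+cw_j)$. In the Hilbert–Schmidt norm, $\|W\|_{HS}^2\preceq N\delta^2$ and $\|WGW\|_{HS}^2\preceq N\delta^4$. Hence
$$\log\det(1+UR)=\operatorname{Tr}UR-\tfrac12\operatorname{Tr}(WR)^2+\tilde O(N\delta^3).$$
Now use (G1), the summability of $r_k$, and $g_j=1+\tilde O(\delta)$. Up to errors $\tilde O(N\delta^3)$,
$$\operatorname{Tr}UR=r_0\sum w_j-cr_0N\delta^2,\qquad\operatorname{Tr}(WR)^2=r_0^2N\delta^2,$$
$$\sum\log(1+cw_j)=c\sum w_j-\tfrac12c^2N\delta^2 .$$
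In the second trace, pairs of sites in different cells contribute $\tilde O(N\sigma^2)$, because $\sum|k\,r_kr_{-k}|<\infty$. Since $N\delta^2=n\sigma^2$, we obtain the stated weight.

**Short hops.** Write $R=R'+R''$, where $R'$ retains the entries between equal or adjacent cells. Let $\mathcal X'$ be $\mathcal X$ with $R$ replaced by $R'$.

We have $\|\xi_I\|_1\|\eta_J\|_\infty\preceq\delta^2$. The term $R'(UR')^k$ of the Neumann series connects cells at most $k+1$ apart. So the terms with $k\ge1$ contribute $\tilde O(\delta^4e^{-2|I-J|})$.

By (G1), the term $k=0$ is $cr_0\delta^2+\tilde O(\delta^3)$ on the diagonal. For adjacent cells it is $\tilde O(\sigma^2\sum_{d\le2\ell}d^{-2\alpha})$, which is $\tilde O(\delta^3)$ by (5). Using (4) and (6), we conclude that
$$g_{\max I}(1+\mathcal X')_{IJ}=e^{\Delta_I}\mathbf 1_{I=J}+\tilde O(\delta^3e^{-2|I-J|}).$$

**Long hops.** Put $\tilde\xi_I^{\mathsf T}=\xi_I^{\mathsf T}(1+R'U)^{-1}$ and $\tilde\eta_J=(1+UR')^{-1}\eta_J$. The resolvent identity gives
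$$(\mathcal X-\mathcal X')_{IJ}=c\,\tilde\xi_I^{\mathsf T}R''\tilde\eta_J-c\,\tilde\xi_I^{\mathsf T}R''(1+UR)^{-1}UR''\tilde\eta_J .\tag{8}$$

On the cell $K$, each column of $WG$ is a bounded multiple of a truncation of $\eta_K$. Each row of $GW$ is a bounded multiple of a truncation of $\xi_K$. So for a vector $y$ on this cell,
$$\|Uy\|_*+\|U^{\mathsf T}y\|_*\preceq A_K\,\sigma\ell\,\|y\|_\infty .$$
Apply this to $\tilde\eta_J-\eta_J=-UR'\tilde\eta_J$. By the Neumann series, $R'\tilde\eta_J$ is $\tilde O(\sigma e^{-2|J-K|})$ on the cell $K$. Therefore
$$\|(\tilde\eta_J-\eta_J)|_K\|_*\preceq\delta^2A_Ke^{-2|J-K|},\tag{9}$$
and the same holds for $\tilde\xi_J-\xi_J$.

Let $y,y'$ be supported on cells $K,K'$, with $d=|K-K'|\ge2$. Summation by parts and Lemma 1 give
$$\|(Ry')|_K\|_\infty\le C(\ell d)^{-s}\|y'\|_*,\tag{10}$$
$$\Big|y^{\mathsf T}Ry'-r_{\ell(K-K')}\sum y_j\sum y'_j\Big|\le C\ell^{-s}d^{-s-1}\|y\|_*\|y'\|_* .\tag{11}$$
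The bound (10) also holds for $R^{\mathsf T}$.

By (9) and (11), the first term of (8), multiplied by $g_{\max I}=1+\tilde O(\delta)$, equals $X_{IJ}$ up to the second and third terms of (7). By (9) and (10),
$$\|\tilde\xi_I^{\mathsf T}R''\|_1\preceq A\ell^{1-s},\qquad\max_j\sum_J|(R''\tilde\eta_J)_j|\preceq A\ell^{-s}.$$
So the second term of (8) has row sums $\tilde O(A^2\ell^{1-2s})$. This is $\tilde O(\ell^{-s})$ by (5). ∎

### C. Non-perturbative regime: domains

#### 1. The reflected walk

Fix a good potential $w$. Let $Z_I=\sum_{J<I}\Delta_J$ and $B_I=\operatorname{Re}Z_I$. Reflect the walk $B$ in $[0,h]$:
$$\phi_1=0,\qquad\phi_{I+1}=\min\big(h,\max(0,\phi_I+B_{I+1}-B_I)\big),\qquad\psi=B-\phi .$$
The steps of $\phi$ have modulus at most one. The sequence $\psi$ rises only on steps that end at $\phi=h$, and falls only on steps that end at $\phi=0$.

The *domain walls* $x_1<y_1<x_2<\dots<y_{N_*}$ are defined as follows. The point $x_b$ is the last visit of $\phi$ to $0$ before its $b$-th passage from $0$ to $h$. The point $y_b$ is its last visit to $h$ before it returns to $0$ or the chain ends.

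Then $\psi$ is nondecreasing on each $[x_b,y_b]$, which we call a rising stretch. It is nonincreasing on the complementary, falling, stretches. By (G3), consecutive walls are more than $\ell_1$ apart. No stretch contains a whole block, so every stretch has length at most $L^4\ell_1$.

The total rise of $\psi$ is
$$\mathcal T_h=\sum_b(\psi_{y_b}-\psi_{x_b})=\max\sum_{[I,J]}(B_J-B_I-h),\tag{12}$$
where the maximum is over families of non-overlapping intervals. Indeed, $B_J-B_I-h\le\psi_J-\psi_I$ always holds, with equality for the intervals $[x_b,y_b]$.

#### 2. Sources and sinks

Each rising stretch must be closed into a cycle by a long hop. The hops of different stretches interfere. We separate them by placing a multipole at each left wall.

Put $k_*=\lceil L^{0.9}\rceil$. The *source cells* are $I_{b,i}=x_b+i\lceil\ell_1/L^2\rceil$, for $0\le i\le k_*$. The *sink cells* are the $y_b$.

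**Lemma 5.** *There are numbers $\gamma_{b,i}$ with $\sum_i|\gamma_{b,i}|\preceq1$ such that the matrix*
$$\mathcal K_{bb'}=\sum_i\gamma_{b,i}\,\kappa\big((I_{b,i}-y_{b'})/\ell_1\big)$$
*satisfies $\|\mathcal K^{-1}\|\le1/L$.*

*Proof.* In this proof positions are measured in units of $\ell_1$. The distances between consecutive walls then lie in $[1,L^4]$. The sources are at $x_b+t_i$, where the $t_i\in[0,1/L]$ are equally spaced, with spacing at least $L^{-2}$.

**An invertible model.** Let $d_b=y_b-x_b$. Say that $b$ has class $k\in\{0,\dots,8\}$ if $L^{k/2}\le d_b<L^{(k+1)/2}$, and put $n_k=\lceil L^{0.8-0.02k}\rceil$.

For $b$ of class $k$, let $\mathcal N_b$ consist of the $b'\ne b$ of class at least $k$ with $|y_{b'}-x_b|\le2d_b$. These points $y_{b'}$ are $L^{k/2}$-separated, so $|\mathcal N_b|\le4\sqrt L+1$. Define
$$P_b(\upsilon)=(d_b\upsilon)^{n_k}\prod_{b'\in\mathcal N_b}\frac{1-(y_{b'}-x_b)\upsilon}{1-(y_{b'}-x_b)/d_b},\qquad
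\mathcal K^0_{bb'}=\frac{\kappa(x_b-y_{b'})}{\kappa(x_b-y_b)}\,P_b\Big(\frac1{y_{b'}-x_b}\Big).$$
This uses $\kappa_-\ne0$. The denominators in the product have modulus at least $L^{-4}$. Hence $|P_b(\upsilon)|\le e^{L^{0.6}}|d_b\upsilon|^{n_k}$ for $|\upsilon|\le1$.

Row $b$ of $\mathcal K^0$ has three properties.

- Its diagonal entry is $1$.
- Its other entries of class at least $k$ have absolute sum at most $e^{-n_k/2}$. They vanish on $\mathcal N_b$, and elsewhere $|d_b\upsilon|<1/2$.
- Its entries of lower class have absolute sum at most $L^{5n_k}$.

Give class $k$ the weight $L^{6(n_1+\dots+n_k)}$. Multiply each entry by the weight of its column and divide by the weight of its row. Since $n_{k+1}\log L=o(n_k)$, all off-diagonal row sums become $o(1)$. Therefore $\|(\mathcal K^0)^{-1}\|\le e^{L^{0.81}}$.

**Realization by point sources.** With $\upsilon=1/(y_{b'}-x_b)$ we have
$$\kappa(x_b+t_i-y_{b'})=\kappa(x_b-y_{b'})(1-t_i\upsilon)^{-s}.$$
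Choose the $\gamma_{b,i}$ so that $\sum_i\gamma_{b,i}(1-t_i\upsilon)^{-s}$ and $P_b(\upsilon)$ have the same Taylor coefficients through order $k_*$. This is a Vandermonde system for the moments $\sum_i\gamma_{b,i}t_i^j$.

The $i$-th Lagrange polynomial for the nodes $0,\dots,k_*$ has coefficients of absolute sum at most $(k_*+1)\binom{k_*}i$. Also $\deg P_b\le2L^{0.8}$, and the coefficients of $P_b$ have modulus at most $L^{5n_0}$. Thus
$$\sum_i|\gamma_{b,i}|\le(k_*+1)2^{k_*}L^{4L^{0.8}+5n_0}\le3^{k_*}.$$
Since $t_i\le1/L$, the Taylor remainder is at most $e^{-k_*}$ for $|\upsilon|\le1$.

So the matrix with entries $\mathcal K_{bb'}/\kappa(x_b-y_b)$ differs from $\mathcal K^0$ by at most $CL^{4s}e^{-k_*}$ in norm. Its inverse therefore has norm at most $2e^{L^{0.81}}$. To finish, multiply $\gamma_{b,i}$ by $2Le^{L^{0.81}}/\kappa(x_b-y_b)$. ∎

Define vectors $e_b,e_b'$ on the sites by
$$e_b(j)=\frac A\ell\,\gamma_{b,i}\,e^{Z_{I+1}-B_{x_b}}\,q^j\quad\text{on the cell }I=I_{b,i},$$
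$$e_b'(j)=\frac A\ell\,e^{-i\operatorname{Im}Z_{y_b}}\,q^{-j}\quad\text{on the cell }y_b ,$$
and by zero elsewhere. Their supports are disjoint, and their Euclidean norms are $\tilde O(A\sigma/\delta)$. For complex parameters $\tau=(\tau_b,\tau_b')$ put
$$w^\tau=w+\sum_b(\tau_be_b+\tau_b'e_b').$$

#### 3. The determinant

**Proposition 2.** *Let $w$ be good, and let $\varepsilon_0$ in Lemma 2 be small enough in terms of $\sigma$. Put $\mathrm{Err}=C(N_*+N\delta^{5/2})$, with a suitable absolute constant $C$.*

1. *We have $\log|\mathcal D(w)|\le\Phi_1(w)+\mathcal T_h+\mathrm{Err}$.*
2. *There is a number $\mathfrak k=\mathfrak k(w)\ge0$ such that, whenever all the $|\tau_b|$ and $|\tau_b'|$ lie in $[1,2]$,*
$$\big|\log|\mathcal D(w^\tau)|-\Phi_1(w)-\mathcal T_h-\mathfrak k\big|\le\mathrm{Err}.$$

*Proof.* We treat all $|\tau_b|,|\tau_b'|\le2$ together. Call the source and sink cells *marked*.

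**Step 1: Proposition 1 applies to $w^\tau$.** On a marked cell the added potential has entries $\tilde O(A/\ell)$. Its partial sums are also $\tilde O(A/\ell)$, because $q\ne1$. The quadratic sums in (G1) and the numbers $\log g_j$ therefore change by $\tilde O(\sigma A)$.

By (5), condition (G1) persists with doubled bounds. The changes in $\Delta_I$ and $\Phi_1$ are absorbed by the errors of Proposition 1.

The change in $\xi_I$ is the added potential times $q^{-j}$, up to an error of $\ell^1$ norm $\tilde O(\delta A)$. The same holds for $\eta_I$, with $q^j$. So $A_I\preceq A$ on marked cells, and $A_I\le3$ on the others. On sources $I=I_{b,i}$ and on sinks,
$$\hat\xi_I=A\big(\tau_b\gamma_{b,i}e^{Z_{I+1}-B_{x_b}}+\tilde O(\delta)\big),\qquad
\hat\eta_{y_b}=A\big(\tau_b'e^{-i\operatorname{Im}Z_{y_b}}+\tilde O(\delta)\big).\tag{13}$$

**Step 2: a diagonal similarity.** Let $\Theta=\operatorname{diag}(e^{Z_I-\psi_I})$, whose entries have moduli $e^{\phi_I}$. Let $\|\cdot\|_\#$ be the largest absolute sum of the entries in $\ell_1$ consecutive rows. Such a run contains $\tilde O(1)$ marked cells.

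Split the matrix $\Lambda_{IJ}e^{\phi_J-\phi_I}$ into three parts.

- *One of $I,J$ is unmarked.* The row sums are $\tilde O(A\ell^{-s}e^h)=\tilde O(\delta^3)$.
- *Both are marked, and $I$ is a sink or $J$ is a source.* Then $\phi_J-\phi_I\le2L^{2/3}$ by (G3). The row sums are $\tilde O(A^2\ell^{-s})=\tilde O(\delta^3)$.
- *$I$ is a source and $J$ is a sink.* Then $|I-J|\ge\ell_1/2$, and the entry is $\tilde O((|I-J|/\ell_1)^{-s})$.

The first two parts have $\#$-norm $\tilde O(\delta)$. The third has $\#$-norm $\tilde O(1)$, because the sinks are $\ell_1$-separated.

Since the steps of $\phi$ are at most one, every term of (7) has $\#$-norm $\tilde O(\delta)$ after conjugation. Using $|X_{IJ}|\le C\Lambda_{IJ}$, (13) and Lemma 1, we obtain
$$\Theta^{-1}M\Theta=D+\Xi+E',\qquad\|E'\|_\#\preceq\delta,\qquad\|\Xi\|_\#\preceq1 .$$
The matrix $D$ is bidiagonal, with $D_{II}=1$ and $D_{I+1,I}=-e^{\psi_{I+1}-\psi_I}$. The only nonzero entries of $\Xi$ are, for $I=I_{b,i}$,
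$$\Xi_{I+1,y_{b'}}=c_1\tau_b\tau_{b'}'\,\gamma_{b,i}\,e^{\psi_{I+1}-\psi_{x_b}}\,\kappa\big((I-y_{b'})/\ell_1\big).$$
Here $c_1=-cA^2e^h(\ell\ell_1)^{-s}=-c(1+o(1))$.

**Step 3: reduction to the walls.** Delete from $D$ the rows $x_b$ and the columns $y_b$, and call the result $D_0$. It is a direct sum over the stretches. It is upper bidiagonal on rising stretches and lower bidiagonal on falling ones. Hence $|\det D_0|=e^{\mathcal T_h}$.

The nonzero entries of $D_0^{-1}$ are $\pm e^{\psi_I-\psi_K}$, with $I<K$ on rising stretches and $I\ge K$ on falling ones. They have modulus at most one. Consequently $\|D_0^{-1}Y'\|\preceq\|Y'\|_\#$ for every matrix $Y'$.

Next, replace row $x_b$ of $D+\Xi+E'$ by the combination of the rows $y_{b-1}<I\le y_b$ with coefficients $e^{\psi_{x_b}-\psi_I}\le1$, where $y_0=0$. This operation has determinant one. The contribution of $D$ to the new row telescopes. It is supported in the columns $y_{b-1}$ and $y_b$, with entries of modulus at most one.

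Order the rows $x_b$ and the columns $y_b$ last. The matrix becomes
$$\begin{pmatrix}D_0+E_0&M_{12}\\ M_{21}&\Sigma_0+M_{22}\end{pmatrix},\qquad
\Sigma_0=c_1\operatorname{diag}(\tau_b)\,\mathcal K\operatorname{diag}(\tau_b').$$
Here $\|D_0^{-1}E_0\|\preceq\delta$, $\ \|M_{21}\|\preceq\delta$, $\ \|D_0^{-1}M_{12}\|\preceq1$, and $\|M_{22}\|\le2+\tilde O(\delta)$. The Schur complement $\Sigma$ therefore satisfies $\|\Sigma-\Sigma_0\|\le3$.

Moreover,
$$|\operatorname{Tr}(D_0^{-1}E_0)^k|\le\|D_0^{-1}E_0\|^{k-1}\sum_{I,J}|E'_{IJ}|,\qquad\sum_{I,J}|E'_{IJ}|\preceq N\delta^3 .$$
Thus $\mathcal H(w^\tau)$ reduces to the $N_*\times N_*$ matrix $\Sigma$, with weight $\Phi_1(w)+\mathcal T_h+\tilde O(N\delta^3)$.

**Step 4: conclusion.** If $\varepsilon_0$ is small enough, the error $\mathcal E$ of Lemma 2 perturbs $1\oplus\Sigma$ by at most $\sigma^3$ in norm.

For $\tau=0$ we have $\|\Sigma\|\le3$. Bound the determinant by the product of its absolute row sums, which is at most $(1+\sigma^3)^n4^{N_*}$. This proves the first claim.

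If all the moduli lie in $[1,2]$, Lemma 5 gives $\|\Sigma_0^{-1}\|=o(1)$. The perturbed determinant then has logarithmic modulus $\log|\det\Sigma_0|+O(N_*+n\sigma^3)$. This proves the second claim, with $\mathfrak k=\log|\det(c_1\mathcal K)|$. We have $\mathfrak k\ge0$ because $\|(c_1\mathcal K)^{-1}\|\le1$. ∎

## IV. The Eigenvalue Density

### A. The Brownian computation

Put
$$\Psi_\nu(x)=\frac x{1-e^{-2x/\nu}}=\frac x2+\frac x2\coth\frac x\nu .$$
For any threshold $h'>0$, define $\mathcal T_{h'}$ by the maximum in (12).

**Lemma 6.** *For the Gaussian potential of Section III A and $h'\in\{h,h/2\}$,*
$$\lim_{\sigma\to0}\limsup_{n\to\infty}\Big|\frac{h'}{n\sigma^2}\,\mathbb E\mathcal T_{h'}-\Psi_{\nu_\lambda}(xh'/h_0)\Big|=0,$$
*locally uniformly in $(p,u)$.*

*Proof.* By (6), the steps of $B$ are independent Gaussians with mean $\delta^2x/h_0$ and variance $\nu_\lambda\delta^2$. Cut the walk into pieces of $\lfloor th'^2/\delta^2\rfloor$ steps. Each cut changes $\mathcal T_{h'}$ by at most $h'$.

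On one piece, $B/h'$ is a Brownian motion on $[0,t]$, with drift $x'=xh'/h_0$ and variance $\nu_\lambda$, sampled at a mesh that tends to zero. Path continuity and dominated convergence, along any convergent sequence of parameters, let us replace the sampled functional by the continuous one. By the proof of (12), the latter is the total push $\mathcal U_t$ at the upper barrier of the motion reflected in $[0,1]$.

Its mean is classical [16]. Let
$$k'(y)=\frac{1-e^{-2x'y/\nu_\lambda}}{1-e^{-2x'/\nu_\lambda}},$$
with $k'(y)=y$ if $x'=0$. Then $k'(0)=0$, $k'(1)=1$, and $\frac{\nu_\lambda}2k''+x'k'=\Psi_{\nu_\lambda}(x')$. Itô's formula gives $|\mathbb E\mathcal U_t-t\Psi_{\nu_\lambda}(x')|\le1$. Now let $t\to\infty$. ∎

The intervals $[x_b,y_b]$ show that $N_*h/2\le\mathcal T_{h/2}$. So for small $\sigma$ and large $n$,
$$\mathbb E\mathcal T_h=n\omega\big(\Psi_{\nu_\lambda}(x)+O(\epsilon)\big),\qquad\mathbb E\,\mathrm{Err}\le Cn\omega/L ,\tag{14}$$
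with constants independent of $\epsilon$. From (1) and (4) we also obtain
$$\Phi_0+n^{-1}\mathbb E\Phi_1(w)+\omega x/2=\Phi(z).\tag{15}$$

### B. Complex disorder

We first prove (2) for the disorder $v^0+\lambda\zeta$, with $\nu_\lambda$ in place of $\nu$.

**Preparations.** Apply Lemma 2, with $\varepsilon_0\le\sigma^3$ small enough for Proposition 2. Choose the central sites to form a whole number of blocks, leaving a number of outer sites that is bounded in $n$. Replace the outer diagonal entries $\sigma v_j-z$ by $-z'+d_j$, with independent $d_j$ uniform on $[0,\varepsilon_1]$. By Lemma 3, this changes $\mathbb E\log|\det(H-z)|$ by a quantity bounded in $n$. It remains to estimate $\mathbb E\log|\mathcal D(w)|$.

Next, condition the blocks, one at a time, to be good. A block has at most $\sigma^{-3}$ sites. By Lemma 4, the variance bound of Lemma 3 and the Cauchy–Schwarz inequality, each step changes the expectation by $O(\sigma^{48})$.

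The functionals $\Phi_1$, $\mathcal T_h$ and $\mathcal T_{h/2}$ are Lipschitz in the $\ell^1$ norm of $w$. So conditioning changes their means by $O(n\sigma^3)$. All these errors are $o(n\omega)$.

**Upper bound.** This follows from Proposition 2(1), (14) and (15), on letting $\sigma\to0$ and then $\epsilon\to0$.

**Lower bound.** We use two standard consequences of the plurisubharmonicity of $\log|\mathcal D|$ [17]:

- Adding an independent vector whose law is invariant under multiplication by $e^{i\theta}$ cannot decrease the mean of $\log|\mathcal D|$.
- The mean of $\log|\mathcal D(w^\tau)|$ over a torus $\{|\tau_b|=t_b,\ |\tau_b'|=t_b'\}$ is a convex, coordinatewise nondecreasing function of the logarithms of the radii.

Write $\lambda\zeta=\lambda_1\zeta'+\lambda_2\zeta''$, with independent copies $\zeta',\zeta''$ of $\zeta$ and fixed $\lambda_1,\lambda_2>0$ satisfying $\lambda_1^2+\lambda_2^2=\lambda^2$. Let $w$ now be the potential built from $v^0+\lambda_1\zeta'$. With $\zeta''$ frozen, condition $w$ to be good as above. Then fix $w$. This determines the vectors $e_b,e_b'$ independently of $\zeta''$.

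Let $\mathcal R(t)$ be the torus mean with all radii equal to $t$. Decompose $\sigma\lambda_2\zeta''$ along the orthogonal vectors $e_b,e_b'$. By the first fact, discarding the remaining component cannot increase the mean of $\log|\mathcal D|$.

The coefficients $\tau_b,\tau_b'$ that are left are independent circular Gaussians. Since the vectors have norm $\tilde O(A\sigma/\delta)$, the mean of each $\log|\tau_b|$ and $\log|\tau_b'|$ exceeds $\log t_0$, where $t_0=\delta^2/A$. The second fact and Jensen's inequality give
$$\mathbb E_{\zeta''}\log|\mathcal D(w+\sigma\lambda_2\zeta'')|\ge\mathcal R(t_0).$$

Proposition 2(2) gives $\mathcal R(1)\ge\Phi_1(w)+\mathcal T_h-\mathrm{Err}$ and $\mathcal R(2)-\mathcal R(1)\le2\,\mathrm{Err}$. By convexity in $\log t$,
$$\mathcal R(t_0)\ge\mathcal R(1)-\log_2(1/t_0)\big(\mathcal R(2)-\mathcal R(1)\big)\ge\Phi_1(w)+\mathcal T_h-C\epsilon L\,\mathrm{Err}.$$
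By (14), the mean of the last term is $O(\epsilon n\omega)$. Average over $w$, and use (14) and (15) with $\lambda_1$ in place of $\lambda$. Let $n\to\infty$, $\sigma\to0$, $\epsilon\to0$ and $\lambda_1\to\lambda$, in this order. This proves the lower bound.

### C. Real disorder

*Proof of Theorem 2.* Let $\mathcal F(\lambda)=n^{-1}\mathbb E\log|\det(H-z)|$ for the disorder $v^0+\lambda\zeta$. It is finite by Lemma 3.

Take independent real standard Gaussian vectors $v^0,v^1$, and consider the disorder $v^0\cos\theta+v^1\sin\theta$ for $\theta\in\mathbb C$. The mean logarithmic modulus of the determinant is subharmonic in $\theta$. By rotation invariance of $(v^0,v^1)$, it does not depend on $\operatorname{Re}\theta$. It is therefore convex in $\operatorname{Im}\theta$, and it is even.

At $\theta=iy$ the disorder has the law of $v^0+(\sinh y)\zeta$. Hence
$$2\mathcal F(\sinh y)-\mathcal F(\sinh2y)\le\mathcal F(0)\le\mathcal F(\sinh y).$$
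Insert the result of Section IV B, and let $y\to0$ after $\sigma\to0$. Since $x\coth(x/\nu)$ is jointly continuous for $\nu\ge0$ and $x\in\mathbb R$, we obtain (2). ∎

### D. From determinants to eigenvalues

*Proof of Theorem 1.* For smooth, compactly supported $F$,
$$\int F(u_p(z))\,d\mu_{n,\sigma}(z)=\frac1{2\pi n}\int\Delta F(u)\,\log|\det(H-z(u))|\,d^2u .$$
By Lemma 3, the variance of this expression is $O(1/n)$. This gives the convergence in probability stated in Section I B.

For fixed $\sigma$, the function $n^{-1}\mathbb E\log|\det(H-z)|$ is locally bounded uniformly in $n$, by Lemma 3 and Hadamard's inequality. So we may insert (2) under the integral, using Fatou's lemma for the error.

The function $\Phi$ is harmonic. The second derivative of $\frac12x\coth(x/\nu)$ is $\nu^{-1}\rho(x/\nu)$ for $\nu>0$, and is the unit mass at zero for $\nu=0$. This proves the theorem for smooth $F$. Continuous $F$ follow by approximation. ∎

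*Proof of the Corollary.* Let $z_\sigma(p,x)=a(p)+\sigma^2m(p)+i\omega x\,a'(p)$. The function $m$ is smooth by (4). So for small $\sigma$, the map $z_\sigma$ is injective on any given compact subset of $(0,2\pi)\times\mathbb R$. Locally uniformly,
$$u_{p_0}\big(z_\sigma(p_0+\omega y,x)\big)=x-iy+o(1).$$

Take a continuous, compactly supported test function of $(p,x)$. Multiply it by $1=\omega^{-1}\int\chi((p-p_0)/\omega)\,dp_0$, where $\chi$ is a bump function of integral one, and apply Theorem 1 at each $p_0$. This shows that, in the coordinates $(p,x)$, the measure $\mu_\sigma$ converges vaguely to the law of $(p,\nu(p)t)$. Here $p$ is uniform on $(0,2\pi)$, and $t$ is independent with density $\rho$.

The function $\nu$ is real-analytic. It does not vanish identically, since the curve is not a horizontal segment. Its zeros are therefore isolated, and the first claim follows by integrating $\rho$.

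For the second claim, choose a compact set $\mathcal Q\subset\{(p,x):\nu(p)>0\}$ such that $z_\sigma(\mathcal Q)$ has mass at least $1-\varepsilon'$ for small $\sigma$. Fix $\varepsilon\in(0,1)$. By Theorem 1, once $\sigma$ is small, every disc of radius $\varepsilon\omega$ that meets $z_\sigma(\mathcal Q)$ has mass at most $C_{\mathcal Q}\varepsilon^2\omega$.

A curve of length at most $\ell_0$ is covered by $1+\ell_0/(\varepsilon\omega)$ discs of this radius. Its mass is thus at most $\varepsilon'+C_{\mathcal Q}\ell_0\varepsilon+o(1)$. Let $\varepsilon\to0$ and then $\varepsilon'\to0$. ∎

## V. Summary and Open Problems

For symbols satisfying (H) and real Gaussian diagonal disorder, we have found the eigenvalue density in the limit $n\to\infty$ followed by $\sigma\to0$. The perturbative curve of Movassagh and Kadanoff is the center of a band. The singularity sets the width through the cost $(4\alpha+2)\log(1/\sigma)$ of a long hop. The profile does not depend on the symbol. At points with a horizontal tangent the band is narrower than $\sigma^2/\log(1/\sigma)$.

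The following questions are not settled here.

1. Is $\mu_\sigma$ absolutely continuous off the real axis at fixed $\sigma$? Our theorem applies to every limit point, but resolves it only on the scale $\omega$.
2. What happens near the singular point, and for matrix sizes of order $\sigma^{-2}\log^2(1/\sigma)$, where only a few domains fit into the chain?
3. Are the eigenvectors localized at the domain walls, as Step 3 of Proposition 2 suggests?
4. Does the same law hold for non-Gaussian disorder? Our lower bound relies on Gaussian rotation invariance.

## References

1. P. Deift, A. Its and I. Krasovsky, *Toeplitz matrices and Toeplitz determinants under the impetus of the Ising model*, Comm. Pure Appl. Math. 66 (2013).
2. H. Widom, *Eigenvalue distribution of nonselfadjoint Toeplitz matrices and the asymptotics of Toeplitz determinants in the case of nonvanishing index*, Oper. Theory Adv. Appl. 48 (1990).
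3. H. Dai, Z. Geary and L. P. Kadanoff, *Asymptotics of eigenvalues and eigenvectors of Toeplitz matrices*, J. Stat. Mech. (2009) P05012.
4. N. Hatano and D. R. Nelson, *Localization transitions in non-Hermitian quantum mechanics*, Phys. Rev. Lett. 77 (1996).
5. I. Goldsheid and B. Khoruzhenko, *Eigenvalue curves of asymmetric tridiagonal random matrices*, Electron. J. Probab. 5 (2000).
6. A. Basak, E. Paquette and O. Zeitouni, *Spectrum of random perturbations of Toeplitz matrices with finite symbols*, arXiv:1812.06207.
7. J. Sjöstrand and M. Vogel, *General Toeplitz matrices subject to Gaussian perturbations*, arXiv:1905.10265.
8. A. Basak, *Spectral properties of random perturbations of non-normal Toeplitz matrices*, arXiv:2509.13274.
9. D. Gu, Z. Fu, Y.-M. Hu and Z. Wang, *How long-range tails reshape non-Hermitian spectra*, arXiv:2608.28577.
10. R. Movassagh and L. P. Kadanoff, *Eigenpairs of Toeplitz and disordered Toeplitz matrices with a Fisher–Hartwig symbol*, arXiv:1604.08295.
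11. Y. Imry and S.-k. Ma, *Random-field instability of the ordered state of continuous symmetry*, Phys. Rev. Lett. 35 (1975).
12. D. S. Fisher, P. Le Doussal and C. Monthus, *Nonequilibrium dynamics of random field Ising spin chains*, Phys. Rev. E 64 (2001) 066107.
13. O. Collin, G. Giacomin and Y. Hu, *The random field Ising chain domain-wall structure in the large interaction limit*, arXiv:2401.03927; see also arXiv:2305.12413.
14. R. Łochowski and P. Miłoś, *On truncated variation, upward truncated variation and downward truncated variation for diffusions*, Stochastic Process. Appl. 123 (2013).
15. G. Baxter, *A norm inequality for a "finite-section" Wiener–Hopf equation*, Illinois J. Math. 7 (1963); A. Böttcher and B. Silbermann, *Analysis of Toeplitz Operators*, 2nd ed., Springer (2006).
16. J. M. Harrison, *Brownian Motion and Stochastic Flow Systems*, Wiley (1985), Chapter 5.
17. L. Hörmander, *Notions of Convexity*, Birkhäuser (1994).
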